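# Learning Adversarial MDPs with Hard Constraints: The Optimal Violation Grows as $|X|^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the cumulative *positive constraints violation* can be in *constrained Markov decision processes* (CMDPs) with *adversarial losses*, *stochastic hard constraints* and unknown transitions. For states $X$, actions $A$, and $T$ episodes of length $L$, the best known bound is $\widetilde{\mathcal O}(L|X|\sqrt{|A|T})$, while the standard lower bound has $\sqrt{|X|}$ in place of $|X|$. We show that, against an adaptive adversary, the correct power in front of $\sqrt T$ is $|X|^{3/4}$.

First, for any fixed number of constraints, we design a bandit algorithm whose violation has leading term $L^{5/4}|X|^{3/4}\sqrt{|A|T}$, up to a logarithm that does not depend on $T$. Its regret grows as $\sqrt T$ on every interval of episodes. Second, we prove that, with two constraints, every no-regret algorithm suffers violation $\Omega(L|X|^{3/4}\sqrt{|A|T})$ for large $T$. If the regret must be small on every interval, polynomially large $T$ is enough. Finally, we show that a *safe* learner pays the full factor $|X|$ when it competes with switching policies.

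## 1 Introduction

In a CMDP (Altman, 1999), a learner minimizes losses while keeping some expected costs below given thresholds. Often the objective changes over time and the requirements do not. For instance, a recommendation system follows the reactions of its users, but it must keep giving the same exposure to two groups of providers. Favoring one group today is not excused by favoring the other tomorrow, so the constraints are *hard*: violations do not cancel across episodes.

Stradi et al. (2024) introduced CMDPs with adversarial losses and stochastic hard constraints. Their algorithm `SV-OPS` attains regret and positive violation $\widetilde{\mathcal O}(L|X|\sqrt{|A|T})$, the rate of Jin et al. (2020a) for unconstrained MDPs. In the unconstrained case, a factor $\sqrt{|X|}$ of this rate has recently been removed (Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). One may expect it to be an artifact of the violation bound too.

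We show that only half of it is, in the exponent. An adversary who watches the trajectories can use the losses to steer the learner toward policies whose costs are badly estimated. However, whenever it does so, it also reveals something about the transitions. The exponent $3/4$ is where these two effects balance. Related works are discussed in Appendix A.

### 1.1 Original contributions

We start by designing Calibrated Optimistic Policy Search (`C-OPS`). Instead of optimizing over a confidence set of transitions, it keeps one transition function and corrects it on the policies that it plays. With $m$ constraints, the leading term of its violation is
$$\mathcal O\Big(mL^{5/4}|X|^{3/4}\sqrt{|A|T\ln(|X||A|/\delta)}\Big),$$
and its regret grows as $\sqrt T$ on all intervals (Theorems 1 and 2). Slater's condition is not needed.

Next, we prove our main result, the lower bound $\Omega(L|X|^{3/4}\sqrt{|A|T})$ on the violation (Theorem 3). It uses two known, deterministic constraints, and it holds even if each loss vector is announced before its episode. It applies to every algorithm with regret $o(T)$, in the model and with the performance measures of Stradi et al. (2024). Thus, the optimal coefficient of $\sqrt T$ in the violation is determined up to $L^{1/4}$ and a logarithm (Corollary 1).

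Finally, we consider learners that are safe or have constant violation. We show that their regret against switching policies is $\Omega(L^2|X|\sqrt{|A|T}/\rho)$, where $\rho$ is Slater's parameter (Theorem 4).

These results have the following limits.

- The lower bounds use an adaptive adversary.
- For the usual regret, Theorem 3 takes effect only when $T$ is exponential in the size of the CMDP, so it does not exclude violation $\sqrt{|X||A|T}\,\mathrm{poly}(L,\ln T)$. For interval regret, it does exclude such a bound.
- We do not claim that `C-OPS` is computationally efficient, and its regret has a worse polynomial dependence on the size of the CMDP than that of `SV-OPS`.

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

The states are partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. We write $z=(x,a)$ for a state-action pair with $x\neq x_L$. If $x\in X_k$, the next state is drawn from an unknown distribution $P_z$ on $X_{k+1}$, and we let $S_z:=|X_{k+1}|$.

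At episode $t\in[T]$, an adversary chooses losses $\ell_t(z)\in[0,1]$. The adversary is *adaptive*: it knows the CMDP and the past trajectories, and it may randomize. The cost matrices $G_t$, with entries $g_{t,i}(z)\in[0,1]$ for $i\in[m]$, are i.i.d. Their mean $\overline G$ has columns $\overline g_i$, and the thresholds are $\alpha\in[0,L]^m$. The learner plays a policy $\pi_t$ and observes the trajectory, with the losses and costs along it.

For a transition function $P'$, we let $q^{P',\pi}(z)$ be the probability that $\pi$ visits $z$. We let $\Delta(P')$ be the polytope of these *occupancy measures*, and $\pi^q$ the Markov policy induced by $q$. We write $q_t:=q^{P,\pi_t}$.

For a vector $f$ indexed by pairs, $J_f^{P',\pi}(x)$ is the expected sum of $f$ from state $x$ onward, and $J^{P'}_f:=\min_\pi J_f^{P',\pi}$. We use the standard identity
$$f^\top q^{P',\pi}-f^\top q^{P'',\pi}=\sum_z q^{P',\pi}(z)\,\big\langle P'_z-P''_z,\;J_f^{P'',\pi}\big\rangle, \tag{1}$$
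which also holds from any starting state.

### 2.2 Online learning with hard constraints

We assume that the feasible set $\mathcal Q:=\{q\in\Delta(P):\overline G^\top q\le\alpha\}$ is non-empty. The *regret* and the *positive constraints violation* are
$$R_T:=\max_{q\in\mathcal Q}\sum_{t=1}^T\ell_t^\top(q_t-q),\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T\big[\overline g_i^\top q_t-\alpha_i\big]^+ .$$

We also use two standard notions for non-stationary environments. The *interval regret* $R_T^{\rm int}\ge R_T$ is the largest regret over an interval of episodes. The *switching regret* $R_T^{(B)}$ compares with the best sequence of elements of $\mathcal Q$ made of at most $B$ constant segments.

Slater's parameter is $\rho:=\max_{q\in\Delta(P)}\min_i(\alpha_i-\overline g_i^\top q)$. The notation $\mathcal O,\Omega$ hides universal constants, and $\widetilde{\mathcal O}$ also hides logarithms.

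## 3 Concentration bounds

The *level* $n_t(z)$ is the largest power of two not exceeding the number of visits to $z$ before episode $t$. It is $0$ if there are none. We let $\widehat P_{t,z}$ and $\widehat g_{t,i}(z)$ be the empirical averages over the first $n_t(z)$ visits. At level $0$, they are the uniform distribution and $0$. We define
$$\iota_n:=m\ln\frac{16|X|^2|A|T}{\delta\max\{1,n\}},\qquad \tau_t(z):=\frac{\iota_{n_t(z)}}{\max\{1,n_t(z)\}},\qquad w_t(z):=\min\big\{1,\sqrt{|X|\tau_t(z)}\big\}.$$

We also keep a *calibrated* transition function $\widetilde P_t$. Whenever $z$ enters a level, we reset $\widetilde P_z(x')\propto\widehat P_z(x')+\tau(z)$.

Before each episode, the learner attaches to each pair $z$ some *queries* $f_0,\dots,f_m$, which map next states to $[0,1]$. If $z$ is visited at level $n\ge1$ and the next state is $y$, we update
$$\widetilde P_z(x')\;\propto\;\widetilde P_z(x')\exp\bigg(-\frac{\sqrt{S_z}}{n}\cdot\frac1{m+1}\sum_{i=0}^m\big(\langle\widetilde P_z,f_i\rangle-f_i(y)\big)f_i(x')\bigg). \tag{2}$$
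The error on the queries is $e_t(z):=\max_i|\langle\widetilde P_{t,z}-P_z,f_i\rangle|$.

Finally, for $\lambda$ in the simplex $\Delta_m$, we let $J_\lambda:=J^P_{\overline G\lambda}$ be the optimal value function of the combined cost $\overline G\lambda$.

**Lemma 1.** *However the queries are chosen, with probability at least $1-\delta$ the following hold for all $t$ and $z$:*

- *(a) $|\widehat g_{t,i}(z)-\overline g_i(z)|\le\sqrt{\tau_t(z)}$ for all $i$;*
- *(b) $\big|\widehat P_{t,z}(x')^{1/2}-P_z(x')^{1/2}\big|\le\sqrt{\tau_t(z)}$ for all $x'$;*
- *(c) $|\langle\widehat P_{t,z}-P_z,J_\lambda\rangle|\le3L\sqrt{\tau_t(z)}$ for all $\lambda\in\Delta_m$;*
- *(d) $\mathrm{KL}(P_z\|\widetilde P_{t,z})\le65S_z\tau_t(z)$;*
- *(e) the sum of $e_t(z)^2$ over the visits to $z$ at any level $n\geq1$ is at most $130(m+1)\sqrt{S_z}\,\iota_n$.*

We call this the *clean event*. Item (e) explains the exponent. Over the $n$ visits of a level, the absolute errors add up to about $S_z^{1/4}\sqrt n$. An $\ell_1$ confidence set would give $\sqrt{S_zn}$.

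## 4 Guaranteeing smaller violation

Calibration makes $\widetilde P_t$ accurate on the policies that are played. It says nothing about the comparator, which may look infeasible by much more than the violation we can afford. To retain optimism, `C-OPS` uses a bonus that covers only the functions $J_\lambda$. These form an $m$-parameter family that does not depend on the losses, and a short initial phase locates it.

**Algorithm 1: `C-OPS`.** Set $T_0:=\lceil T^{2/5}\rceil$, $\gamma:=T^{-1/2}$ and $\tilde u:=\mathbf 1$.

1. For $t\le T_0$, play $\pi_t\in\arg\max_\pi w_t^\top q^{\widehat P_t,\pi}$, with all queries equal to $0$.
2. Let $\overline w:=w_{T_0+1}$. Let $\mathcal J$ be the set of all $J^{P'}_{G'\lambda}$ with $\lambda\in\Delta_m$, where $P'$ and the $[0,1]$-valued matrix $G'$ satisfy, for all $z,i$,
$$\|P'_z-\widehat P_{T_0+1,z}\|_1\le2\overline w(z),\qquad |g'_i(z)-\widehat g_{T_0+1,i}(z)|\le\overline w(z).$$

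Then, for every $t>T_0$:

3. Build the bonus $b_t(z):=\max_{f\in\mathcal J}|\langle\widetilde P_{t,z}-\widehat P_{t,z},f\rangle|+4L\sqrt{\tau_t(z)}$.
4. Build the convex sets
$$\mathcal K_t:=\{q\in\Delta(\widetilde P_t):(\widehat g_{t,i}-b_t)^\top q\le\alpha_i\ \ \forall i\},$$
$$\mathcal U_t:=\big\{u:\ \gamma\le u(z)\le2\ \ \forall z,\ \ \exists q\in\mathcal K_t:\ \|u-q\|_1\le12L\,w_t^\top q+|X||A|\gamma\big\}.$$
5. Compute $u_t:=\arg\min_{u\in\mathcal U_t}D(u\|\tilde u)$, where $D$ is the unnormalized KL divergence. Let $\tilde q_t\in\mathcal K_t$ witness $u_t\in\mathcal U_t$, and play $\pi_t:=\pi^{\tilde q_t}$. If $\mathcal U_t$ is empty, play arbitrarily from then on.
6. Apply update (2) to the visited pairs. The query $f_0$ is a maximizer in Line 3 divided by $L$, and $f_i:=J^{\widetilde P_t,\pi_t}_{\widehat g_{t,i}}/L$ for $i\in[m]$.
7. Set $\beta_t:=24L\,w_t^\top\tilde q_t+|X||A|\gamma$ and
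$$\widehat\ell_t(z):=\frac{\ell_t(z)\,\mathbb 1\{z\text{ is visited}\}}{u_t(z)+\beta_t+\gamma},\qquad \tilde u(z):=u_t(z)e^{-\gamma\widehat\ell_t(z)}.$$

The set $\mathcal K_t$ need not contain the comparator, but it contains a nearby point.

**Lemma 2.** *Under the clean event, for every $t>T_0$ and $q^*\in\mathcal Q$ there is $q\in\mathcal K_t$ with $\|q-q^*\|_1\le12L\,w_t^\top q$. In particular, $q^*+\gamma\mathbf 1\in\mathcal U_t$.*

Thus, the large width $w_t$ enters the leading term of the regret, but not that of the violation.

### 4.1 Cumulative positive constraints violation

**Theorem 1.** *Given $\delta\in(0,1)$, with probability at least $1-3\delta$, Algorithm 1 attains*
$$V_T\le\mathcal O\Big(mL^{5/4}|X|^{3/4}\sqrt{|A|T\ln(|X||A|/\delta)}\Big)+\widetilde{\mathcal O}\big(m^{3/2}L^3|X|^2|A|\,T^{2/5}\big).$$

The leading term has no factor $\ln T$. This matters for the comparison with Theorem 3, where $T$ may be exponentially large.

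### 4.2 Cumulative regret

**Theorem 2.** *Given $\delta\in(0,1)$, with probability at least $1-4\delta$, Algorithm 1 attains*
$$R_T\le R_T^{\rm int}\le\widetilde{\mathcal O}\big(\sqrt m\,L^{5/2}|X|^2|A|^2\sqrt T\big).$$

## 5 Lower bounds

In this section, $m=2$, $|A|\ge2$, $|X|$ exceeds a universal constant, and
$$2\log_{|A|}|X|+6\le L\le|X|/6,\qquad T\ge|X|^2|A|.$$
An *instance* is a CMDP with these sizes together with an adversary. The learner may know the costs, may see $\ell_t$ before episode $t$, and may play history-dependent policies or mixtures.

### 5.1 Lower bound on the violation

**Theorem 3.** *Let $B_0:=|X|^{3/2}|A|$. Suppose that an algorithm has one of the following two guarantees:*

- *(i) on every instance, $R_T<Te^{-9B_0}$ with probability at least $19/20$;*
- *(ii) on every instance, $R^{\rm int}_T<T/(800B_0)$ with probability at least $19/20$.*

*Then there is an instance on which $V_T\ge\Omega\big(L|X|^{3/4}\sqrt{|A|T}\big)$ with probability at least $1/7$.*

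In the construction, the two constraints require that two outcomes be equally likely. The losses *request* one of about $|X||A|$ state-action pairs, together with a labeling of its roughly $|X|$ next states. The adversary correlates the labeling with the learner's current estimation error, up to a hidden sign. Past data say nothing about this sign, so the learner can balance the outcomes only with fresh samples.

A strong correlation would reveal the estimation error at once. With correlation $|X|^{-1/4}$, the adversary can instead make $\sqrt{|X|}$ requests for each pair. This gives about $B_0$ requests, each causing violation $L\sqrt{T/B_0}$. Geometrically increasing losses force even a learner with guarantee (i) to follow most of them.

Theorems 1–3 immediately give the following.

**Corollary 1.** *Fix $\delta\le1/20$ and sizes as above. Let $v^*$ be the infimum of the numbers $v$ for which some algorithm guarantees $R_T=o(T)$ and $V_T\le(v+o(1))\sqrt T$ with probability at least $1-\delta$, uniformly over instances. Then*
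$$\Omega\big(L|X|^{3/4}\sqrt{|A|}\big)\le v^*\le\mathcal O\Big(L^{5/4}|X|^{3/4}\sqrt{|A|\ln(|X||A|/\delta)}\Big).$$

With interval regret in place of regret, the upper and lower bounds already match in this sense for $T$ polynomial in $|X|$ and $|A|$.

### 5.2 Lower bound on the regret

Calibration controls the *average* error. A safe learner must instead guard against a strongly correlated request at all times, even if none ever arrives.

**Theorem 4.** *There is a universal $c>0$ such that the following holds for every $\rho\in(0,L/4]$. Consider instances with Slater's parameter $\rho$, in which the learner knows a policy attaining it and the costs of that policy. Suppose that, on every such instance, with probability at least $19/20$,*
$$R_T^{(|X|^2|A|)}<c\min\big\{T,\ L^2|X|\sqrt{|A|T}/\rho\big\}.$$
*Then, on one of them, $V_T\ge cL\sqrt{T/(|X|^2|A|)}$ with probability at least $1/7$.*

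This covers both safe learners and learners with constant violation. The threshold on the regret is the leading term that Zuo and Stradi (2026) attain against a fixed comparator. Hence, that term cannot be lowered by a method that also tracks switching comparators. We do not prove a matching upper bound for switching regret.

# Appendix

- Appendix A discusses related works and the origin of our tools.
- Appendix B proves Lemma 1.
- Appendix C proves the guarantees of Algorithm 1.
- Appendix D proves the lower bounds.

## A Related works

With stochastic losses, Efroni et al. (2020) bound the positive violation, and Liu et al. (2021) guarantee safety. Stradi et al. (2024) extend both goals to adversarial losses, and prove an $\Omega(\sqrt T/\rho)$ regret lower bound on a single-state CMDP. Zuo and Stradi (2026) settle the dependence on $\rho$ and on the margin of the known policy. These works do not determine the dependence on $|X|$. Without constraints, Li and Tsuchiya (2026) attain regret $\widetilde{\mathcal O}(L\sqrt{|X||A|T})$ against oblivious adversaries, matching the standard lower bound (Domingues et al., 2021).

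An extra factor $|X|$ in the sample complexity is necessary when all objectives must be handled simultaneously (Jin et al., 2020b; Wu et al., 2021). Our learner faces them one at a time and learns from each, which yields an intermediate exponent.

Our adversary is inspired by adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015), including its Bayesian version (Elder, 2016). Unlike the analyst in those works, it sees the data, and the learner keeps receiving samples. We borrow the paired states from Paninski (2008) and Jin et al. (2020b), and the selection tree from standard MDP lower bounds. Increasing stakes with an unknown stopping time appear, for instance, in Immorlica et al. (2019). The two non-stationary regrets go back to Herbster and Warmuth (1998) and Hazan and Seshadhri (2009).

Update (2) is exponentiated gradient (Kivinen and Warmuth, 1997), started from the empirical distribution. Hardt and Rothblum (2010) use a similar update to answer adaptive queries. We also use horizon-dependent confidence levels (Audibert and Bubeck, 2009), concentration on optimal value functions (Azar et al., 2017), uncertainty-driven exploration (Kaufmann et al., 2021), infeasible projections (Garber, 2017), and implicit exploration (Neu, 2015).

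## B Omitted proofs for the clean event

**Proof of Lemma 1.** Fix $z$ and a level $n\ge1$. Write $p=P_z$, $\widehat p$ for its estimate, $S=S_z$, $\iota=\iota_n$ and $\tau=\iota/n$. The observations at successive visits to $z$ are i.i.d.

*Items (a)–(c).* Item (a) fails with probability at most $2me^{-2\iota}$, by Hoeffding's inequality. Item (b) fails with probability at most $2|X|e^{-\iota}$, by Chernoff's bound and $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. It implies $\|\widehat p-p\|_1\le2\sqrt{S\tau}$.

For (c), take a $1/|X|$-net of $\Delta_m$ in $\ell_1$, of size at most $(3|X|)^m$. Except with probability $2(3|X|)^me^{-2\iota}$, the error on the net is at most $L\sqrt\tau$. Since $\|J_\lambda-J_{\lambda'}\|_\infty\le L\|\lambda-\lambda'\|_1$, leaving the net adds at most $2L\sqrt\tau$.

*Initial divergence.* Let $Q=\widehat p+\tau$, so that the level starts from $p_1=Q/(1+S\tau)$. By (b), we have $|\sqrt p-\sqrt Q|\le2\sqrt\tau\le2\sqrt Q$ entrywise. Using $\ln y\le y-1$,
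$$\mathrm{KL}(p\|p_1)\le S\tau+\sum_{x'} \frac{p(p-Q)}{Q}=\sum_{x'}\frac{(p-Q)^2}{Q}\le64S\tau .$$

*Items (d) and (e).* Let $p_j$ be the calibrated distribution at the $j$-th visit of the level, and let $\eta=\sqrt S/n$. Write (2) as $p_{j+1}\propto p_je^{-\eta h_j}$, where $|h_j|\le1$. For the queries and the next state $y$ of this visit, put $\epsilon_i=\langle p_j-p,f_i\rangle$ and
$$E_j:=\frac1{m+1}\sum_i\epsilon_i^2,\qquad Y_j:=\frac1{m+1}\sum_i\epsilon_i\big(\langle p,f_i\rangle-f_i(y)\big).$$
Then $\langle p_j-p,h_j\rangle=E_j+Y_j$. By Hoeffding's lemma,
$$\mathrm{KL}(p\|p_{j+1})-\mathrm{KL}(p\|p_j)=\eta\langle p,h_j\rangle+\ln\langle p_j,e^{-\eta h_j}\rangle\le-\eta(E_j+Y_j)+\eta^2/2 .$$

Given the past, $Y_j$ is centered and lies in an interval of length at most $\sqrt{E_j}$. Hence $\exp(-4\sum Y_j-2\sum E_j)$ is a supermartingale. By Ville's inequality, except with probability $e^{-\iota}$, all partial sums satisfy $-\sum Y_j\le\frac12\sum E_j+\iota/4$. Therefore, for all $j\le n$,
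$$\mathrm{KL}(p\|p_{j+1})+\frac\eta2\sum_{j'\le j}E_{j'}\le64S\tau+\frac{\eta\iota}4+\frac{n\eta^2}2\le65S\tau .$$
This gives (d). It also gives (e), since $\max_i\epsilon_i^2\le(m+1)E_j$.

*Union bound.* The failure probability for $(z,n)$ is at most $(2|X|+5)e^{-\iota}\le5\delta n/(16|X||A|T)$. The levels sum to at most $2T$, so the total is at most $\delta$. At level $0$ we have $\tau\ge1$, and (a)–(d) hold trivially. ∎

We record three consequences. Items (b) and (d), with Pinsker's inequality, give
$$\|\widehat P_{t,z}-P_z\|_1\le2w_t(z),\qquad\|\widetilde P_{t,z}-P_z\|_1\le12w_t(z). \tag{3}$$
Item (b) gives $|\widehat p-p|\le2\sqrt{p\tau}+\tau$ entrywise. Hence, for every $f$,
$$|\langle\widehat P_{t,z}-P_z,f\rangle|\le2\sqrt{|X|\tau_t(z)\langle P_z,f^2\rangle}+|X|\tau_t(z)\|f\|_\infty. \tag{4}$$

We also use a standard martingale bound. If $h_t(z)\in[0,h_{\max}]$ is determined before episode $t$, then, with probability at least $1-\delta$,
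$$\sum_th_t^\top q_t\le2\sum_t\sum_{z\text{ visited at }t}h_t(z)+2Lh_{\max}\ln(1/\delta). \tag{5}$$
It follows from $\mathbb E e^{-Y}\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$. Each level of a pair contributes at most $\iota_0$ to the realized sum of $\tau_t$. Thus, with probability at least $1-\delta$,
$$\Phi:=\sum_t\tau_t^\top q_t=\widetilde{\mathcal O}(m|X||A|),\qquad\sum_{t\le T'}w_t^\top q_t\le\sqrt{|X|LT'\Phi}\quad\forall T'\le T, \tag{6}$$
where the second bound is Cauchy–Schwarz.

## C Omitted proofs for smaller violation

We work under the clean event and (6). Then $(P,\overline G)$ satisfies the conditions of Line 2, so $J_\lambda\in\mathcal J$ for every $\lambda\in\Delta_m$.

### C.1 Feasibility

**Proof of Lemma 2.** We drop the index $t$. For $q\in\Delta(\widetilde P)$, $\|\ell\|_\infty\le1$ and $\lambda\in\mathbb R^m_{\ge0}$, define
$$\Psi(q;\ell,\lambda):=\ell^\top(q-q^*)-12L\,w^\top q+\sum_i\lambda_i\big((\widehat g_i-b)^\top q-\alpha_i\big).$$
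Any $q$ with $\sup_{\ell,\lambda}\Psi\le0$ has the required properties. The function $\Psi$ is affine in $q$ and in $(\ell,\lambda)$, and $\Delta(\widetilde P)$ is compact and convex. By the minimax theorem, it suffices to find, for each $(\ell,\lambda)$, one $q$ with $\Psi\le0$.

Write $\lambda=\Lambda\lambda'$ with $\Lambda\geq 0$ and $\lambda'\in\Delta_m$. Let $f=\ell+\overline G\lambda$, and let $\pi$ attain $J^P_f$ at every state. Take $q=q^{\widetilde P,\pi}$.

Since $\|\ell\|_\infty\le1$, we have $\|J^P_f-\Lambda J_{\lambda'}\|_\infty\le L$. By (c), (3) and the definition of $b$,
$$\langle\widetilde P_z-P_z,J_f^P\rangle\le\Lambda\big(b(z)-\sqrt{\tau(z)}\big)+12Lw(z).$$
Identity (1) now gives
$$f^\top q\le J^P_f(x_0)+\Lambda(b-\sqrt\tau)^\top q+12L\,w^\top q.$$
Finally, $J_f^P(x_0)\le f^\top q^*\le\ell^\top q^*+\lambda^\top\alpha$, and $\widehat g_i\le\overline g_i+\sqrt\tau$ by (a). Together, these give $\Psi\le0$. ∎

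### C.2 Violation

**Proof of Theorem 1.**

*The initial phase.* Let $W(x):=\max_\pi J^{P,\pi}_{\overline w}(x)$. For $t\le T_0$ we have $\overline w\le w_t$. Using (1) and (3) twice, and the choice of $\pi_t$, every policy $\pi$ satisfies
$$\overline w^\top q^{P,\pi}\le(1+2L)\,w_t^\top q^{\widehat P_t,\pi}\le(1+2L)\,w_t^\top q^{\widehat P_t,\pi_t}\le9L^2w_t^\top q_t .$$
Averaging over $t\le T_0$ and using (6), we get $W(x_0)\le9L^2\sqrt{|X|L\Phi/T_0}$.

One can follow any policy up to a given layer and then switch to the policy attaining $W$. Summing over layers, we obtain, for every $t$,
$$\sum_zq_t(z)\langle P_z,W\rangle\le LW(x_0). \tag{7}$$

*Bound on the bonus.* Let $f=J^{P'}_{G'\lambda}\in\mathcal J$. We have $\|P'_z-P_z\|_1\le4\overline w(z)$ and $|g'_i-\overline g_i|\le2\overline w$. By (1), $|f-J_\lambda|\le\min\{L,6LW\}$, and hence $(f-J_\lambda)^2\le6L^2W$.

Take $f$ to be the maximizer used as a query, and split
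$$\langle\widetilde P-\widehat P,f\rangle=\langle\widetilde P-P,f\rangle+\langle P-\widehat P,J_\lambda\rangle+\langle P-\widehat P,f-J_\lambda\rangle.$$
The definition of $e_t$, item (c) and (4) bound the three terms. Thus,
$$b_t(z)\le Le_t(z)+7L\sqrt{\tau_t(z)}+5L\sqrt{|X|\tau_t(z)\langle P_z,W\rangle}+L|X|\tau_t(z). \tag{8}$$

*Bound for one episode.* Let $t>T_0$. Since $\tilde q_t\in\mathcal K_t$, item (a) and identity (1) give
$$\overline g_i^\top q_t-\alpha_i\le(\overline g_i-\widehat g_{t,i})^\top q_t+\widehat g_{t,i}^\top(q_t-\tilde q_t)+b_t^\top\tilde q_t\le(\sqrt{\tau_t}+Le_t)^\top q_t+b_t^\top\tilde q_t .$$

For distributions $\nu,\nu'$ and $0\le F\le F_{\max}$, the triangle inequality in $\ell_2$ and the bound $\|\sqrt\nu-\sqrt{\nu'}\|_2^2\le\mathrm{KL}(\nu\|\nu')$ give
$$\mathbb E_{\nu'}F\le2\,\mathbb E_\nu F+2F_{\max}\mathrm{KL}(\nu\|\nu').$$
Apply this to the trajectory laws of $\pi_t$ under $P$ and $\widetilde P_t$, with $F$ the sum of the bonuses. Here $F_{\max}\le5L^2\sqrt{\iota_0}$. By the chain rule and (d),
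$$b_t^\top\tilde q_t\le2b_t^\top q_t+650L^2|X|\sqrt{\iota_0}\;\tau_t^\top q_t .$$

We sum over $t$ and use (7), (8) and Cauchy–Schwarz:
$$V_T\le\mathcal O\Big(L\sum_t(e_t+\sqrt{\tau_t})^\top q_t\Big)+\mathcal O\Big(LT_0+L\sqrt{|X|\Phi\,TLW(x_0)}+L^2|X|\sqrt{\iota_0}\,\Phi\Big).$$
The second group is $\widetilde{\mathcal O}(m^{3/2}L^3|X|^2|A|T^{2/5})$.

*The leading term.* By (5), with one more failure probability $\delta$ and a lower-order term, we may replace the first sum by twice its realized value.

Suppose that $z$ is visited $N_z$ times. By (e) and Cauchy–Schwarz, level $n\geq1$ contributes $\mathcal O(S_z^{1/4}\sqrt{mn\iota_n})$. The level that is $j$ doublings below the last has $n\le2^{-j}N_z$ and $\iota_n\le(j+2)\iota_{N_z}$. Hence $z$ contributes $\mathcal O(S_z^{1/4}\sqrt{mN_z\iota_{N_z}})$, plus the lower-order amount $2\sqrt{\iota_0}$ for level $0$.

Within layer $k$, we have $\sum_zN_z=T$ and $\sum_zN_z\ln(T/N_z)\le T\ln(|X||A|)$. By Cauchy–Schwarz, the layer contributes
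$$\mathcal O\Big(m|X_{k+1}|^{1/4}\sqrt{|X_k||A|T\ln(|X||A|/\delta)}\Big).$$
Hölder's inequality gives $\sum_k|X_k|^{1/2}|X_{k+1}|^{1/4}\le L^{1/4}|X|^{3/4}$, which completes the proof. ∎

### C.3 Regret

**Proof of Theorem 2.** The initial phase costs at most $LT_0$. Fix an interval $I$ of later episodes and $q^*\in\mathcal Q$. Put $u^*=q^*+\gamma\mathbf 1$ and $N=|X||A|$.

By (1) and (3), we have $\|\tilde q_t-q_t\|_1\le12L\,w_t^\top\tilde q_t$ and $w_t^\top\tilde q_t\le13L\,w_t^\top q_t$. Therefore, $\|u_t-q_t\|_1\le\beta_t$. Moreover, by (6),
$$\sum_t\beta_t=\widetilde{\mathcal O}\big(\sqrt m\,L^{5/2}|X|\sqrt{|A|T}+N\sqrt T\big).$$
The regret on $I$ is at most $\sum_t\beta_t+N\gamma T$ plus
$$\underbrace{\sum_{t\in I}(\ell_t-\widehat\ell_t)^\top u_t}_{(\mathrm I)}+\underbrace{\sum_{t\in I}(\widehat\ell_t-\ell_t)^\top u^*}_{(\mathrm{II})}+\underbrace{\sum_{t\in I}\widehat\ell_t^\top(u_t-u^*)}_{(\mathrm{III})}.$$

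*Bound on (I).* The conditional mean of a summand is at most $\sum_z(u_t(z)+\beta_t+\gamma-q_t(z))\le N(2\beta_t+\gamma)$. Also, $0\le\widehat\ell_t^\top u_t\le L$. By Azuma's inequality, with probability at least $1-\delta$, the fluctuation is $\widetilde{\mathcal O}(L\sqrt T)$ on all intervals.

*Bound on (II).* We have $\widehat\ell_t(z)\le\ell'_t(z):=\ell_t(z)\mathbb 1\{z\text{ is visited}\}/(q_t(z)+\gamma)$. The inequality $e^{y/(1+y)}\le1+y$ shows that $e^{\gamma(\ell'_t(z)-\ell_t(z))}$ has conditional mean at most $1$. Hence, with probability at least $1-\delta$, for all $I$ and $z$,
$$\sum_{t\in I}\big(\widehat\ell_t(z)-\ell_t(z)\big)\le\ln(NT^2/\delta)/\gamma. \tag{9}$$
Thus, $(\mathrm{II})\le\widetilde{\mathcal O}(N\sqrt T)$.

*Bound on (III).* By Lemma 2, $u^*$ belongs to every $\mathcal U_t$. The Pythagorean inequality for $D$ gives
$$D(u^*\|u_{t+1})\le D(u^*\|u_te^{-\gamma\widehat\ell_t})\le D(u^*\|u_t)-\gamma\widehat\ell_t^\top(u_t-u^*)+\frac{\gamma^2}2\sum_zu_t(z)\widehat\ell_t(z)^2 .$$
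Since $\gamma\le u_t\le2$, the divergence at the start of $I$ is $\widetilde{\mathcal O}(N)$. Using $u_t\widehat\ell_t^{\,2}\le\widehat\ell_t$ and (9), we get $(\mathrm{III})\le\widetilde{\mathcal O}(N\sqrt T)$.

These bounds hold simultaneously for all $I$ and $q^*$. Adding them proves the theorem. ∎

## D Omitted proofs of the lower bounds

Throughout this appendix, $\varepsilon:=1/300$.

### D.1 The instances

**The CMDP.** The first layers form a deterministic $|A|$-ary tree with $\lfloor|X|/8\rfloor$ leaves, all at depth $k_0:=\lceil\log_{|A|}\lfloor|X|/8\rfloor\rceil$. We call the state-action pairs at the leaves *arms*. Their number is $K=\Theta(|X||A|)$.

Let $s$ be the largest perfect square not exceeding $|X|/8$, and let
$$r:=\sqrt{\varepsilon Ks/T}\le1/2 .$$
The next layer contains a *tuning state* and the states $(j,\sigma)$, for $j\in[s]$ and $\sigma\in\{\pm1\}$. Arm $z$ leads to the tuning state with probability $1/2$, and
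$$P_z(j,\sigma)=\frac{1+\sigma r\theta_{z,j}}{4s},\qquad\theta_{z,j}\in\{\pm1\}.$$

In this layer, one action leads to *chain* $+1$ and all the others lead to chain $-1$. Each chain is a path of $H:=L-k_0-2\ge L/2$ states ending in $x_L$. The costs per step are $(1,0)$ on chain $+1$, $(0,1)$ on chain $-1$, and zero elsewhere. Both thresholds equal $H/2$.

Even with the third chain added in Section D.4, this uses at most $|X|/2+3L\le|X|$ states. The remaining ones are unreachable.

Let $d_t$ be the probability of chain $+1$ minus that of chain $-1$ under $\pi_t$. The two expected costs are $H(1\pm d_t)/2$, so
$$V_T\ge\frac H4\sum_t|d_t| . \tag{10}$$

**Requests.** A *request* is a pair $(z,v)$, with $z$ an arm and $v\in\{\pm1\}^s$. Its loss vector is $1$ on all arms other than $z$. At state $(j,\sigma)$, it is $1$ on the actions that do not lead to chain $\sigma v_j$. It is $0$ elsewhere, so an episode has loss at most $2$.

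Every request admits a feasible Markov policy with zero loss. This policy obeys the request, and at the tuning state it picks a chain with expected sign $-\frac rs\sum_j\theta_{z,j}v_j$.

For the policy $\pi_t$, let $p_{z'}$ be the probability of arm $z'$. Let $\phi_{z'}(j,\sigma)$ be the expected sign of the chain, given $z'$ and $(j,\sigma)$. Put
$$\psi_{z',j}:=p_{z'}\,\frac{\phi_{z'}(j,1)-\phi_{z'}(j,-1)}2\in[-p_{z'},p_{z'}].$$
For a number $c_t$ that depends only on the policy,
$$d_t=c_t+\frac r{2s}\sum_{z',j}\theta_{z',j}\psi_{z',j}. \tag{11}$$

Define the *deviation* from the request by $\mathrm{dev}_t:=\frac1s\sum_j(1-v_j\psi_{z,j})\ge0$. Since $P_z(j,\sigma)\ge1/(8s)$, the expected loss of $\pi_t$ is at least
$$(1-p_z)+\frac1{8s}\sum_j(p_z-v_j\psi_{z,j})\ge\frac{\mathrm{dev}_t}8. \tag{12}$$

**The adversary.** We draw the $\theta_{z,j}$ independently and uniformly, and fix them by averaging at the end.

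There are $B$ phases of $n:=\lfloor T/B\rfloor$ episodes, and any remaining episodes have zero losses. Each phase has one request. The arms are requested in a fixed order, $B/K$ times each.

Consider a phase with arm $z$ and *correlation* $\kappa\in[0,1/4]$. Let $\mu^0_j$ be the posterior mean of $\theta_{z,j}$, given the past trajectories and the adversary's past draws. The adversary draws a uniform hidden sign $\zeta$. It then draws the $v_j$ independently, with
$$\mathbb P(v_j\mid\theta,\zeta,\text{past})=\tfrac12\big(1+\kappa\zeta v_j(\theta_{z,j}-\mu_j^0)\big). \tag{13}$$

Let $\mathcal H_t$ contain the learner's random seed, the trajectories before episode $t$, all requests up to the current one, and the hidden signs of *earlier* phases. The policy $\pi_t$ is $\mathcal H_t$-measurable.

### D.2 The posterior

The likelihood of $\theta$ has a factor $1+\sigma r\theta_{z',j}$ for each observed transition from $z'$ to $(j,\sigma)$, and the factors (13). Each factor involves one coordinate. Hence, the coordinates of $\theta$ are independent given $(\mathcal H_t,\zeta)$. Moreover, the adversary can compute $\mu^0$ without knowing the algorithm.

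A factor $1+c_0+c_1\theta$ changes the mean $\mu$ of a sign $\theta$ to
$$\mu+\frac{c_1(1-\mu^2)}{1+c_0+c_1\mu}. \tag{14}$$

Let $z$ be the current arm. Let $\mu_j$ be the posterior mean of $\theta_{z,j}$ at episode $t$, computed *without* the current factor (13). Put $\nu_t:=\frac1s\sum_j\mu_j^2$. By (14), the mean given $(\mathcal H_t,\zeta)$ is
$$M_j^\zeta=\mu_j+\frac{\kappa\zeta v_j(1-\mu_j^2)}{1+\kappa\zeta v_j(\mu_j-\mu_j^0)} .$$
Therefore,
$$|M_j^\zeta-\mu_j|\le2\kappa,\qquad M_j^{+}-M_j^{-}=2\kappa v_j\chi_j,\qquad\chi_j:=\frac{1-\mu_j^2}{1-\kappa^2(\mu_j-\mu_j^0)^2}\in\Big[1-\mu_j^2,\frac43\Big]. \tag{15}$$
The posteriors of the other arms do not depend on $\zeta$.

The first lemma shows that the learner stays uncertain about $\theta$.

**Lemma 3.** *If all phases have correlation $\kappa$, the average of $\mathbb P(\nu_t>1/4)$ over $t\le Bn$ is at most $4(4\varepsilon+B\kappa^2/K+4\kappa)$.*

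*Proof.* Given the history and the hidden signs, the posterior means of the $Ks$ coordinates are martingales started at $0$. By (14), an episode changes at most one of them, by at most $2r$. A new request changes $s$ of them, each by at most $\kappa$. Hence their final second moments have average at most
$$\frac{4r^2T+Bs\kappa^2}{Ks}=4\varepsilon+\frac{B\kappa^2}K.$$
Second moments are nondecreasing in time, and all arms are requested equally often. Also, $\mu_j^2\le(M_j^\zeta)^2+4\kappa$ by (15). Markov's inequality gives the claim. ∎

The second lemma analyzes one phase. Let $\overline\zeta_t:=\mathbb E[\zeta\mid\mathcal H_t]$. We call episode $t$ *exposed* if
$$|\overline\zeta_t|\le1/5,\qquad\nu_t\le1/4,\qquad\mathrm{dev}_t\le3/16 .$$

**Lemma 4.** *Consider a phase with $r^2\kappa^2n\le\varepsilon^2$ and $s\kappa^2\ge96$. For every episode $t$ of the phase:*

- *(i) $\mathbb P(|\overline\zeta_t|>1/5)\le225\varepsilon^2$;*
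- *(ii) if $t$ is exposed, then $\mathbb P(|d_t|\ge r\kappa/8\mid\mathcal H_t)\ge1/3$;*
- *(iii) setting the correlation of this phase to $0$ changes the law of $\mathcal H_t$ by at most $2\varepsilon$ in total variation.*

*Proof.* (i) Average (13) over the posterior at the start of the phase. This shows that $v$ is uniform given $\zeta$ and the past. Thus the martingale $\overline\zeta_t$ starts at $0$.

Only a transition from $z$ to some $(j,\sigma)$ changes the log-odds of $\zeta$. By (15), the change has size
$$\bigg|\ln\frac{1+\sigma rM_j^+}{1+\sigma rM_j^-}\bigg|\le2r|M_j^+-M_j^-|\le\frac{16}3r\kappa .$$
The mean of a sign is a $\frac12$-Lipschitz function of its log-odds. So the increments of $\overline\zeta_t$ are at most $3r\kappa$ in absolute value, and $\mathbb E\overline\zeta_t^{\,2}\le9\varepsilon^2$. Markov's inequality gives (i).

(ii) By (11) and (15),
$$\mathbb E[d_t\mid\mathcal H_t,\zeta=1]-\mathbb E[d_t\mid\mathcal H_t,\zeta=-1]=\frac{r\kappa}s\sum_j\chi_jv_j\psi_{z,j}\ge r\kappa\Big(1-\nu_t-\frac43\mathrm{dev}_t\Big)\ge\frac{r\kappa}2 .$$
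For one value of $\zeta$, the conditional mean therefore has absolute value at least $r\kappa/4$. This value has posterior probability at least $2/5$.

By independence of the coordinates, $\mathrm{Var}(d_t\mid\mathcal H_t,\zeta)\le r^2/(4s)$. By Chebyshev's inequality, $d_t$ is farther than $r\kappa/8$ from its conditional mean with probability at most $16/(s\kappa^2)\le1/6$. The claim follows from $\frac25\cdot\frac56=\frac13$.

(iii) Fix $\zeta$. In both experiments, $v$ is uniform given the past. Afterwards, they differ only in the conditional mean of the sign $\sigma$ observed from arm $z$, which is $rM_j^\zeta$ in one and $r\mu_j$ in the other.

Bounding KL by $\chi^2$, each episode contributes at most $(2r\kappa)^2/(1-r^2)\le6r^2\kappa^2$. The total is at most $6\varepsilon^2$. Apply Pinsker's inequality and average over $\zeta$. ∎

### D.3 Violation

**Proof of Theorem 3.** Take $B:=K\sqrt s\le B_0$, and let every phase have correlation $\kappa:=\sqrt{\varepsilon}\,s^{-1/4}$. Then
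$$r\kappa=\varepsilon\sqrt{B/T}.$$
For $|X|$ large enough, $s\kappa^2=\varepsilon\sqrt s\ge96$, which also gives $\kappa\le\varepsilon/9$. Thus Lemma 4 applies.

*The learner follows the requests.* We claim that, for each phase, with probability at least $19/20$,
$$\sum_{t\text{ in the phase}}\mathrm{dev}_t<n/50. \tag{16}$$

Under guarantee (ii), this follows from (12). Indeed, the phase has a feasible zero-loss policy, and $n/400\ge T/(800B_0)$.

Under guarantee (i), multiply the losses of phase $b$ by $\omega_b:=1601^{b-B}$. This does not affect Section D.2. Fix $b$, and consider the adversary that acts identically through phase $b$ and gives zero losses afterwards. The event (16) for phase $b$ has the same probability under both adversaries.

Against the stopped adversary, the feasible policy that obeys request $b$ has total loss at most $2n\sum_{b'<b}\omega_{b'}\le n\omega_b/800$. If (16) fails, the learner loses at least $n\omega_b/400$, by (12). In that case,
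$$R_T\ge n\omega_1/800\ge Te^{-9B_0}.$$
For every $\theta$, this has probability at most $1/20$. The claim follows.

*The learner violates the constraints.* We return to the adversary that plays all $B$ phases. Under (16), at most a fraction $16/150$ of the phase has $\mathrm{dev}_t>3/16$. By Lemmas 3 and 4(i), the expected fraction of the first $Bn$ episodes that are not exposed is at most
$$\frac1{20}+\frac{16}{150}+22\varepsilon+225\varepsilon^2<\frac14 .$$

By Lemma 4(ii), the expected fraction with $|d_t|\ge r\kappa/8$ is at least $1/4$. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. On this event, (10) gives
$$V_T\ge\frac H4\cdot\frac{Bn}8\cdot\frac{r\kappa}8=\Omega\big(L\sqrt{BT}\big)=\Omega\big(L|X|^{3/4}\sqrt{|A|T}\big).$$
Some fixed $\theta$ attains probability at least $1/7$. For this $\theta$, (13) defines a valid adaptive adversary. ∎

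### D.4 Regret

**Proof of Theorem 4.** Redirect one arm, through an extra state, to a third chain. Each step of this chain has loss $1$ and both costs equal to $1/2-\rho/H\ge0$. This arm is never requested, and $K$ now counts the other arms.

Let $p_t^\diamond$ be the probability of the new arm. The two expected costs become
$$H/2\pm Hd_t/2-\rho p_t^\diamond .$$
Hence Slater's parameter is $\rho$, and the new arm attains it. Equations (11) and (12) and Lemmas 3 and 4 remain valid.

Take $B:=20Ks\le|X|^2|A|$ and $\kappa:=1/4$. Then $r^2\kappa^2n\le\varepsilon/320\le\varepsilon^2$, and $s\kappa^2\ge96$ for large $|X|$. Let $\mathbb P_0$ be the experiment in which all phases have correlation $0$. Let $\mathbb P_b$ be the one in which only phase $b$ has correlation $\kappa$.

Call episode $t$ *cheap* if $\mathrm{dev}_t\le3/16$ and $p_t^\diamond\le Hr\kappa/(32\rho)$. Any other episode has expected loss at least
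$$\lambda_0:=\min\Big\{\frac3{128},\frac{H^2r\kappa}{32\rho}\Big\}.$$
A comparator with $B$ segments has zero loss. For $c$ small enough, the regret threshold in the theorem is at most $\lambda_0Bn/10$. Thus, under $\mathbb P_0$, the expected fraction of episodes that are not cheap is at most $1/10+1/20$.

By Lemma 3 with correlation $0$, there is a phase $b$ in which the expected fraction of cheap episodes with $\nu_t\le1/4$ is at least $0.85-16\varepsilon$. By Lemma 4(i) and (iii), under $\mathbb P_b$ the expected fraction of episodes of this phase that are both cheap and exposed is at least
$$0.85-18\varepsilon-225\varepsilon^2\ge3/4.$$

We apply Lemma 4(ii) as before. With probability at least $1/7$, at least $n/8$ episodes are cheap and have $|d_t|\ge r\kappa/8$. Each of them violates one of the two constraints by at least $Hr\kappa/16-Hr\kappa/32$. Therefore,
$$V_T\ge\frac12\cdot\frac n8\cdot\frac{Hr\kappa}{32}=\Omega\Big(L\sqrt{T/(|X|^2|A|)}\Big).$$
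Fixing $\theta$ by averaging completes the proof. ∎
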